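# Perturb, then project: nonsmooth optimization on nonconvex sets with feasible evaluations only

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an $L$-Lipschitz objective in $n$ variables that can be evaluated only on the feasible set. The set may be nonconvex and may have empty interior. We assume that it has reach at least $r>0$ and that projections onto it are available. Perturbing points at random before projecting them leads to two results. First, for a weakly convex objective and a penalty weight of at least $L$, we obtain an unconstrained reformulation that can be sampled without bias from one feasible value and three projections. In a tube around the feasible set it is weakly convex and has exactly the stationary points of the problem. Positive reach is necessary for an exact reformulation of this kind. Second, for an arbitrary $L$-Lipschitz objective with initial gap $\Delta$, we give a derivative-free method that finds, in expectation, a $(\delta,\varepsilon)$-stationary point of Goldstein type with $O\big(nL^2\Delta\,\varepsilon^{-3}(\delta^{-1}+L/(r\varepsilon))\big)$ evaluations, all feasible, and polynomially many projections. For $\delta\le\varepsilon r/L$ this equals the best known bound for unconstrained problems.

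**Keywords** Nonsmooth constrained optimization · Derivative-free · Unrelaxable constraints · Positive reach

## 1 Introduction

We are concerned with the problem

$$\min f(x)\quad\text{s.t. } x\in X, \tag{1}$$

where $X\subset\mathbb R^n$ is nonempty and closed and $f$ is $L$-Lipschitz. No derivatives are available, and $f$ may be evaluated only at points of $X$. The set is accessed through its projection $\pi$, and $d(x)=\|x-\pi(x)\|$ is the distance to it. As in [13], the cost of a method is its number of evaluations of $f$.

Classical derivative-free methods either reject infeasible points [1] or penalize them [10], and the second option requires values of $f$ outside $X$. Galvan, Sciandrone and Lucidi [13] proposed instead to minimize

$$\tilde f(x)=f(\pi(x))+d(x) \tag{2}$$

over $\mathbb R^n$. For convex $X$ they proved that (1) and (2) have the same local and global minima. Their result on Clarke-stationary points needs a further assumption on $\pi$, and they left nonconvex sets open. Norkin [18] extended the equivalence of minima to nonconvex sets. For a convex function on a convex body with a known interior point, Fokkema et al. [12] construct a convex extension that costs one evaluation.

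Finite-time guarantees for Lipschitz objectives are stated in terms of the Goldstein subdifferential [14]. Without constraints, Kornowski and Shamir [16] find a $(\delta,\varepsilon)$-stationary point with $O(nL^2\Delta\delta^{-1}\varepsilon^{-3})$ evaluations, where $\Delta$ bounds the initial optimality gap. A matching lower bound for stochastic queries confined to a ball is given in [22]. Convex constraints were treated in [17] with a factor $n^{3/2}$ in place of $n$. Buzaglo and Kornowski [4] recently recovered the unconstrained bound up to a logarithm, using finite differences that may leave $X$. Among nonconvex sets, manifolds without boundary are covered by [20]. Sets of positive reach are covered by [8], for weakly convex objectives and with first-order information.

Sets of positive reach include closed convex sets, compact $C^2$ submanifolds, and compact sets defined by $C^2$ constraints that satisfy the Mangasarian–Fromovitz condition. They may also have cusps, as $\{|x_2|\le x_1^2\}$ does, and their dimension may change from point to point. The usual ways of keeping finite differences feasible are to shrink the set towards an interior point or to sample along a tangent space. Neither is available in this generality.

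We show that random perturbations, applied before the projection, take their place. Let $X$ have reach at least $r>0$.

- For weakly convex $f$, one perturbation of size $d(x)$ and a suitable penalty of weight $\rho\ge L$ give a reformulation that is weakly convex in a tube around $X$. Its stationary points in the tube are exactly those of (1) (Theorem 2). No weakly convex exact reformulation exists on a tube unless $X$ has positive reach (Proposition 2).
- For arbitrary Lipschitz $f$, a short projected random walk makes finite differences of $f\circ\pi$ act, on average, like subgradients of $f$ in all feasible directions (Proposition 3). This yields a method that makes $O\big(nL^2\Delta\varepsilon^{-3}(\delta^{-1}+L/(r\varepsilon))\big)$ evaluations, all feasible, and returns a point whose expected Goldstein residual is at most $\varepsilon$ (Theorem 3).

The method requires bounds on $L$, $r$ and $\Delta$, and it uses $O(n^2L^4/\varepsilon^4)$ projections per evaluation. Our residual allows the normal cone to be taken within distance $\delta$ of the output, which is somewhat weaker than the criterion of [4]. To our knowledge, no finite-time bound was known for Lipschitz objectives on general sets of positive reach, even with infeasible evaluations.

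Several ingredients come from elsewhere. Averaging over a ball of radius comparable to $d(x)$ is a device from Lipschitz extension [15]. The integration by parts in Theorem 2 is related to the analysis of the Steiner point [3] and to the trace argument of [9]. The outer loop of the method is the online-to-nonconvex conversion [6] in the anchored form of [4], combined with a distance term as in [7] and the two-point estimator of [21].

Section 2 collects the background. Section 3 introduces the reformulation, and Section 4 relates it to (1). Section 5 presents the method and its complexity, and Section 6 concludes.

## 2 Preliminary background

Throughout, $B$ is the closed unit ball, $u$ is uniform on $B$, and $\theta$ is uniform on the unit sphere. For a Lipschitz vector field $V$ and a Lipschitz function $\phi$ on $B$, the divergence theorem gives

$$\mathbb E\operatorname{div}V(u)=n\,\mathbb E\langle V(\theta),\theta\rangle,\qquad \mathbb E\nabla\phi(u)=n\,\mathbb E[\phi(\theta)\theta]. \tag{3}$$

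We write $\partial f$, $f^\circ$ and $N_X$ for Clarke's subdifferential, directional derivative and normal cone [5]. We regard $f$ as an $L$-Lipschitz function on $\mathbb R^n$, with $L>0$, whose values outside $X$ are inaccessible.

**Definition 1** (Reach) The set $X$ has *reach at least $r$* if every point with $d(x)<r$ has a unique nearest point in $X$.

Except in Proposition 2, we assume this for some finite $r>0$. A convex set satisfies it for every $r$. Where $d\ge r$, we let $\pi$ be any nearest point, which is unique almost everywhere. The following facts are taken from [11, Theorem 4.8] and [19].

**Theorem 1** *A vector $\nu$ belongs to $N_X(y)$ if and only if*

$$\langle\nu,y'-y\rangle\le\frac{\|\nu\|}{2r}\|y'-y\|^2\qquad\forall y'\in X. \tag{4}$$

*On $\{d<r\}$ the function $d^2/2$ is $C^1$, with gradient $z-\pi(z)\in N_X(\pi(z))$. If $d(z),d(z')\le s<r$, then*

$$\|\pi(z)-\pi(z')\|\le(1-s/r)^{-1}\|z-z'\|. \tag{5}$$

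On $\{d<r\}$ the map $\pi$ is therefore a locally Lipschitz gradient, and it is monotone, as every nearest-point map is. Its Jacobian $J(z)$ exists almost everywhere, is symmetric, and satisfies

$$0\preceq J(z)\preceq(1-d(z)/r)^{-1}I. \tag{6}$$

We will also need the standard estimate for chords.

**Lemma 1** *If $a,b\in X$, $\|b-a\|<2r$ and $s\in[0,1]$, then $d(a+s(b-a))\le s(1-s)\|b-a\|^2/r$.*

*Proof* Let $z=a+s(b-a)$ and $p=\pi(z)$. By (4),

$$d(z)^2=(1-s)\langle z-p,a-p\rangle+s\langle z-p,b-p\rangle\le\frac{d(z)}{2r}\Big(s(1-s)\|b-a\|^2+d(z)^2\Big).$$

The claim follows because $d(z)<r$. □

**Definition 2** (Stationarity) A point $x\in X$ is *stationary* for (1) if $0\in\partial f(x)+N_X(x)$.

Every local minimum is stationary [5, Section 2.4]. The condition remains informative when $X$ has empty interior, in which case there are no hypertangent directions to test.

**Definition 3** (Goldstein residual) For $x\in X$ and $\delta>0$, let $\partial_\delta f(x)$ be the convex hull of the sets $\partial f(y)$ with $y\in X\cap(x+\delta B)$. The *residual* of $x$ is

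$$\operatorname{res}_\delta(x)=\min\{\|g+\nu\|:\ g\in\partial_\delta f(x),\ \nu\in N_X(y),\ y\in X\cap(x+\delta B)\}.$$

The point $x$ is $(\delta,\varepsilon)$-*stationary* if $\operatorname{res}_\delta(x)\le\varepsilon$.

For $X=\mathbb R^n$ this is the usual notion. The map $\partial f$ is upper semicontinuous with convex values, and $N_X$ has closed graph by (4). Hence limits of $(\delta,\varepsilon)$-stationary points are stationary as $\delta,\varepsilon\to0$.

Finally, a function $F$ on an open set $U$ is $\Sigma$-*weakly convex* if $F+\frac\Sigma2\|\cdot\|^2$ is convex on every segment in $U$. Such a function is locally Lipschitz, and for $g\in\partial F(x)$ and $[x,x']\subset U$ we have

$$F(x')\ge F(x)+\langle g,x'-x\rangle-\tfrac\Sigma2\|x'-x\|^2. \tag{7}$$

## 3 A randomized formulation

The function (2) can lose both convexity and stationarity, whatever weight $\rho$ is put on the distance. Take $X=[0,\infty)\times\{0\}$ and $f(x)=-x_1$. Then

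$$f(\pi(x))+\rho d(x)=-\max\{x_1,0\}+\rho\sqrt{\min\{x_1,0\}^2+x_2^2}.$$

This function has a concave kink along $x_1=0$, $x_2\ne0$. Its gradients at $(-t^2,\pm t)$ tend to $(0,\pm\rho)$ as $t\downarrow0$. The origin is thus Clarke-stationary for it, although it is not stationary for (1).

Averaging the projection over a small ball spreads out such kinks. On a nonconvex set the average of projected points need not be feasible, so we average their objective values instead. Let

$$Y(x,u)=\pi(x+d(x)u),\qquad P(x,u)=\frac{d(x+d(x)u)^2}{2d(x)}+\Big(5-\frac{\|u\|^2}2\Big)d(x),$$

with $P(x,u)=0$ for $x\in X$. Given $\rho\ge L$, we replace (1) by

$$\min_x F(x)=\mathbb E f(Y(x,u))+\rho\,\psi(x),\qquad \psi(x)=n\,\mathbb E\big[P(x,u)+P(x,\theta)\big]. \tag{8}$$

The penalty $\psi$ does not depend on $f$. An unbiased sample of $F(x)$ takes the projections of $x$, $x+d(x)u$ and $x+d(x)\theta$, and one value of $f$ at a feasible point.

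The function $P$ is a potential for the displacement. Indeed, if $d(x)<r/2$, Theorem 1 gives

$$\nabla_uP(x,u)=x-Y(x,u)\qquad\forall u\in B. \tag{9}$$

## 4 Equivalence of the formulations

We begin with minima, for which no convexity of any kind is needed.

**Proposition 1** *We have $F=f$ on $X$ and*

$$F(x)\ge f(\pi(x))+5n\rho\,d(x)\qquad\forall x\in\mathbb R^n. \tag{10}$$

*Problems (1) and (8) have the same global minima, and the same local minima in $X$.*

*Proof* For $x\in X$ we have $Y=x$ and $\psi=0$. In general, $d(x+d(x)u)\le2d(x)$, so $\|Y(x,u)-\pi(x)\|\le4d(x)$. Moreover $P\ge\frac92d$, so $\psi\ge9nd$. Since $L\le n\rho$, (10) follows. The statements on minima follow from (10) and from $\|\pi(x)-\bar x\|\le2\|x-\bar x\|$ for $\bar x\in X$. □

For the rest of this section $f$ is also $\sigma$-weakly convex on $\mathbb R^n$. With the convention $\rho/0=\infty$, put

$$\tau=\min\Big\{\frac r{21},\frac\rho{4\sigma}\Big\},\qquad U=\{x:d(x)<\tau\},\qquad \Sigma=16\sigma+\frac{84n\rho}r .$$

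By (5), $\|Y(x',u)-Y(x,u)\|\le4\|x'-x\|$ for $x,x'\in U$.

**Lemma 2** *For every $x\in U$ and $u\in B$ there is a vector $p$ such that*

$$P(x',u)\ge P(x,u)+\langle p,x'-x\rangle-\frac{21}r\|x'-x\|^2\qquad\forall x'\in U.$$

*Proof* If $x\in X$, take $p=0$. Otherwise write $z=x+d(x)u$ and $Y=\pi(z)$, define $z'$ and $Y'$ in the same way from $x'$, and let $h=x'-x$. The vector $a=(z-Y)/d(x)$ lies in $N_X(Y)$ and has norm at most 2. Completing the square,

$$\frac{\|z'-Y'\|^2}{2d(x')}\ge\langle a,z'-Y'\rangle-\frac{d(x')}2\|a\|^2,$$

where both sides are read as zero if $x'\in X$. By (4), $\langle a,Y'-Y\rangle\le16\|h\|^2/r$. Hence

$$P(x',u)\ge\langle a,x'-Y\rangle+c\,d(x')-\frac{16}r\|h\|^2,\qquad c=5-\tfrac12\|a-u\|^2\in[\tfrac12,5],$$

with equality for $x'=x$. Next let $e=(x-\pi(x))/d(x)$. By (4) and (5),

$$d(x')\ge\langle e,x'-\pi(x')\rangle\ge d(x)+\langle e,h\rangle-\frac{\|\pi(x')-\pi(x)\|^2}{2r}\ge d(x)+\langle e,h\rangle-\frac{\|h\|^2}r.$$

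Thus $p=a+ce$ has the required property. □

We now pass from $P$ to $F$. The key observation is that the product of the Hessian of $f$ and the Jacobian of $\pi$ has a trace bounded from below, however nonsmooth $f$ and $X$ are.

**Theorem 2** *Let $X$ have reach at least $r$, let $f$ be $L$-Lipschitz and $\sigma$-weakly convex, and let $\rho\ge L$. Then:*

1. *$F$ is $\Sigma$-weakly convex on $U$;*
2. *every $g\in\partial F(x)$ with $x\in U\setminus X$ has $\|g\|\ge n\rho$;*
3. *a point of $U$ is Clarke-stationary for $F$ if and only if it is stationary for (1).*

*Proof* (1) Mollifying $f$ preserves $L$ and $\sigma$ and changes $F$ by a uniformly small amount. We may therefore assume that $f$ is smooth.

Let $x=\lambda_1x_1+\lambda_2x_2$ be a convex combination with $x,x_1,x_2\in U$, and put

$$S=\sum_i\lambda_i\|x_i-x\|^2=\lambda_1\lambda_2\|x_1-x_2\|^2.$$

Abbreviate $Y=Y(x,u)$ and $Y_i=Y(x_i,u)$, and define

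$$W(u)=\sum_i\lambda_iP(x_i,u)-P(x,u)+\frac{21}rS.$$

By Lemma 2, $W\ge0$ on $B$. By (9), $\nabla W=Y-\sum_i\lambda_iY_i$. Applying (7) to $f$ at $Y$ gives

$$\sum_i\lambda_if(Y_i)-f(Y)\ge-\langle\nabla f(Y),\nabla W\rangle-8\sigma S. \tag{11}$$

Now apply (3) to the Lipschitz field $W\nabla f(Y)$:

$$\mathbb E\langle\nabla f(Y),\nabla W\rangle=n\,\mathbb E\big[W(\theta)\langle\nabla f(Y(x,\theta)),\theta\rangle\big]-\mathbb E\big[W(u)\operatorname{tr}(\nabla^2f(Y)\,D_uY)\big].$$

By (6), $D_uY$ is positive semidefinite with trace at most $2n\tau$. The matrix $\nabla^2f+\sigma I$ is also positive semidefinite, so

$$\operatorname{tr}(\nabla^2f(Y)\,D_uY)\ge-2n\sigma\tau\ge-n\rho.$$

Since $W\ge0$ and $L\le\rho$, we obtain

$$\mathbb E\langle\nabla f(Y),\nabla W\rangle\le n\rho\,\mathbb E[W(\theta)+W(u)]=\rho\Big(\sum_i\lambda_i\psi(x_i)-\psi(x)\Big)+\frac{42n\rho}rS.$$

Together with (11), this gives $\sum_i\lambda_iF(x_i)-F(x)\ge-\frac\Sigma2S$.

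(2) The segment $[x,\pi(x)]$ lies in $U$. By (7) and (10),

$$\|g\|\ge5n\rho-\tfrac\Sigma2\tau\ge5n\rho-2\rho-2n\rho\ge n\rho.$$

(3) Let $\bar x\in U$ and $0\in\partial F(\bar x)$. By part 2, $\bar x\in X$. By (7), $\bar x$ is a local minimum of $f+\frac\Sigma2\|\cdot-\bar x\|^2$ on $X$, so it is stationary for (1).

Conversely, let $\bar x\in X$, $g\in\partial f(\bar x)$ and $-g\in N_X(\bar x)$. By (4) and (7),

$$f(y)\ge f(\bar x)-\tfrac12(\sigma+L/r)\|y-\bar x\|^2\qquad\forall y\in X.$$

Taking $y=\pi(x)$ and using (10) gives $F(x)\ge F(\bar x)-2(\sigma+L/r)\|x-\bar x\|^2$ for all $x$. Hence $0\in\partial F(\bar x)$. □

Some restriction to a tube is unavoidable. If $X$ is a sphere and $f=0$, any continuous exact reformulation has a local maximum inside the sphere. On the other hand, if $x_0\in X$ and $5n\rho\tau>f(x_0)-\inf_Xf$, then (10) shows that the level set $\{F\le F(x_0)\}$ lies in $U$. For convex $X$ and $f$, letting $r\to\infty$ shows that $F$ is convex on $\mathbb R^n$.

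The assumption on $X$ cannot be weakened, even for $f=0$ and for reformulations of any form. This is a variant of a classical characterization of positive reach [2].

**Proposition 2** *Let $X$ be closed and let $c,\tau,\Sigma>0$. Suppose that $\Phi$ is $\Sigma$-weakly convex on $\{d<\tau\}$, vanishes on $X$, and satisfies $\Phi\ge cd$. Then $X$ has reach at least $r_0=\min\{c/\Sigma,\tau\}$.*

*Proof* Let $\operatorname{Tan}(X,a)$ be the contingent cone. By [11, Theorem 4.18], it suffices to show that

$$\operatorname{dist}(b-a,\operatorname{Tan}(X,a))\le\frac{\|b-a\|^2}{2r_0}\qquad\forall a,b\in X.$$

If $\|b-a\|\ge2\tau$, this holds because the cone contains $0$. Otherwise $[a,b]\subset\{d<\tau\}$, and weak convexity gives $c\,d(a+s(b-a))\le\frac\Sigma2s\|b-a\|^2$. Divide by $s$ and let $s\downarrow0$. □

## 5 A derivative-free method

We now drop weak convexity, so that $f$ is only $L$-Lipschitz. We also allow stochastic values. On $X$ we have $f=\mathbb Ef(\cdot\,;\xi)$, where $f(\cdot\,;\xi)$ is $L(\xi)$-Lipschitz on $X$ and $\mathbb EL(\xi)^2\le L^2$. As in [4, 16], one sample $\xi$ may be evaluated at two points. Exact evaluations are a special case.

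### 5.1 Finite differences after a random walk

Near the boundary, finite differences of $f\circ\pi$ measure $J\nabla f$ rather than $\nabla f$. We remove this distortion by a random walk that costs no evaluations.

Fix $0<R\le r/4$ and $0<\alpha\le1/4$, and set

$$K=\lceil\alpha^{-2}\rceil,\qquad\kappa=\alpha^2R,\qquad\mu=\frac\kappa{2K}.$$

Given $z\in X$, let $\theta_0,\theta_1,\dots$ be independent and uniform on the sphere, and define

$$Z_0=z,\qquad Z_{k+1}=\pi(Z_k+\mu\theta_k).$$

Draw $k$ uniformly from $\{0,\dots,K-1\}$, draw $\xi$, and return

$$\hat g(z)=\frac n{2\mu}\Big[f(\pi(Z_k+\mu\theta_k);\xi)-f(\pi(Z_k-\mu\theta_k);\xi)\Big]\theta_k. \tag{12}$$

Each step moves by at most $2\mu$. Hence $Z_0,\dots,Z_K$ and all points $\pi(Z_k+\mu u)$ with $k<K$ lie within $\kappa$ of $z$.

Let $\bar g(z)=\mathbb E\hat g(z)$ and $G(w)=\mathbb Ef(\pi(w+\mu u))$. The function $G$ is $C^1$ near $X$, and $\|\nabla G\|\le2L$ on $X$ by (5).

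**Lemma 3** *We have $\bar g(z)=\mathbb E\nabla G(Z_k)$, $\|\bar g(z)\|\le2L$ and $\mathbb E\|\hat g(z)\|^2\le8nL^2$.*

*Proof* The identity follows from (3) and the symmetry of $\theta_k$, and it implies the first bound. Given $k$, $Z_k$ and $\xi$, half of the bracket in (12) is an odd function of $\theta_k$ with Lipschitz constant $2\mu L(\xi)$. For $n\ge2$, the Poincaré inequality on the sphere bounds its second moment by $4\mu^2L(\xi)^2/(n-1)$. Since $n^2/(n-1)\le2n$, the second bound follows. For $n=1$ it is immediate. □

The next result is the main step. The walk need not reach an interior point, and there may be none. The proof uses only that the walk moves a distance of order $\mu\sqrt K$ in $K$ steps, so that the corrections made by the projections are small on average.

**Proposition 3** *For $z\in X$ and all $x,y\in X\cap(z+RB)$,*

$$\langle\bar g(z),y-x\rangle\le\max_{g\in\partial_\kappa f(z)}\langle g,y-x\rangle+\frac{2LR^2}r+10LR\sqrt{n\alpha}.$$

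*Proof* Let $A=I-J(Z_k+\mu u)$, with $u$ independent of $k$ and of the walk. By (6), its eigenvalues lie in $[-2\mu/r,1]$. Hence $|v|_*=\mathbb E\|Av\|$ is a seminorm with $|v|_*\le\|v\|$, and

$$\|Av\|^2\le\langle Av,v\rangle+\frac{4\mu}r\|v\|^2. \tag{13}$$

At a point $w$ where $\pi$ and $f\circ\pi$ are both differentiable,

$$\langle\nabla(f\circ\pi)(w),v\rangle\le f^\circ(\pi(w);J(w)v)\le f^\circ(\pi(w);v)+L\|v-J(w)v\|.$$

Averaging over $w=Z_k+\mu u$ gives

$$\langle\bar g(z),v\rangle\le\max_{g\in\partial_\kappa f(z)}\langle g,v\rangle+L|v|_*.$$

Since $|y-x|_*\le|y-z|_*+|x-z|_*$, it suffices to prove

$$|y-z|_*\le\frac{R^2}r+5R\sqrt{n\alpha}\qquad\forall y\in X\cap(z+RB). \tag{14}$$

*Step 1: the mean correction is small.* Let $\nu_j=Z_j+\mu\theta_j-Z_{j+1}$. This vector lies in $N_X(Z_{j+1})$ and has norm at most $\mu$. By (5) and $\mathbb E\theta_j=0$,

$$\mathbb E\|Z_{j+1}-z\|^2\le(1-\mu/r)^{-2}\big(\mathbb E\|Z_j-z\|^2+\mu^2\big).$$

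As $(1-\mu/r)^K\ge1-K\mu/r\ge\frac12$, we get $\mathbb E\|Z_K-z\|^2\le4K\mu^2$. Moreover,

$$\sum_{j<K}\nu_j=z-Z_K+\mu\sum_{j<K}\theta_j.$$

For the random index $k$ it follows that

$$\|\mathbb E\nu_k\|\le2\mu/\sqrt K\le2\mu\alpha. \tag{15}$$

*Step 2: short feasible directions.* Let $\ell=2\alpha R$, and suppose that $z+v\in X$ and $\|v\|\le\ell$. Note that $\kappa=\alpha\ell/2\le\ell/8$ and $\ell/r\le\alpha/2$. By (4),

$$\langle\nu_k,v\rangle=\langle\nu_k,z+v-Z_{k+1}\rangle+\langle\nu_k,Z_{k+1}-z\rangle\le\mu\Big(\frac{(\ell+\kappa)^2}{2r}+\kappa\Big)\le\mu\alpha\ell.$$

Thus $|\langle\nu_k,v\rangle|\le2\mu\alpha\ell-\langle\nu_k,v\rangle$, and (15) gives

$$\mathbb E|\langle\nu_k,v\rangle|\le4\mu\alpha\ell.$$

Conditionally on $k$ and $Z_k$, apply (3) to $\phi(u)=\langle Z_k+\mu u-\pi(Z_k+\mu u),v\rangle$, whose gradient is $\mu Av$. This yields

$$\mathbb E\langle Av,v\rangle=\frac n\mu\,\mathbb E\big[\langle\nu_k,v\rangle\langle\theta_k,v\rangle\big]\le4n\alpha\ell^2.$$

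By (13) and $4\mu/r\le\alpha$, we have $\mathbb E\|Av\|^2\le5n\alpha\ell^2$. Therefore $|v|_*\le5\alpha R\sqrt{n\alpha}$.

*Step 3: rescaling.* For $y$ as in (14), take $v=\pi(z+\alpha(y-z))-z$. Then $z+v\in X$ and $\|v\|\le\ell$. By Lemma 1, $\|v-\alpha(y-z)\|\le\alpha R^2/r$. Hence

$$\alpha|y-z|_*\le\alpha R^2/r+|v|_*,$$

and Step 2 gives (14). □

Step 3 is what keeps the dimension out of the curvature term $R^2/r$.

The gradient of a Lipschitz function can change completely under an arbitrarily small displacement. We must therefore also check that, in spite of the walk, $\bar g$ still integrates to differences of $f$.

**Proposition 4** *Let $a,b\in X$ with $\|b-a\|\le R$. Then*

$$\Big|f(b)-f(a)-\int_0^1\big\langle\bar g(\pi(a+s(b-a))),b-a\big\rangle\,ds\Big|\le\frac{2LR^2}r+7L\alpha R.$$

*Proof* Put $v=b-a$. Fix $k$ and $\theta_0,\dots,\theta_{k-1}$, and let $\gamma(s)$ be the position at time $k$ of the walk started at $\pi(a+sv)$. By Lemma 1 and (5), $\gamma$ is Lipschitz with constant $\|v\|/(1-c)$, where

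$$c=\frac{R^2}{4r^2}+\frac{K\mu}r\le\frac18.$$

Its endpoints are within $\kappa$ of $a$ and $b$. Since $(1-c)^{-2}\le1+3c$,

$$\begin{aligned}\int_0^1\|\gamma'-v\|^2ds&=\int_0^1\|\gamma'\|^2ds-2\langle\gamma(1)-\gamma(0),v\rangle+\|v\|^2\\&\le3cR^2+4\kappa R\le\frac{R^4}{r^2}+5\alpha^2R^2.\end{aligned}$$

So $\int_0^1\|\gamma'-v\|\,ds\le R^2/r+3\alpha R$. Now

$$G(\gamma(1))-G(\gamma(0))=\int_0^1\langle\nabla G(\gamma),\gamma'\rangle\,ds,$$

and the left side differs from $f(b)-f(a)$ by at most $2L\kappa$. Replacing $\gamma'$ by $v$ changes the right side by at most $2L(R^2/r+3\alpha R)$. Averaging over $k$ and the $\theta_j$ and using Lemma 3 proves the claim. □

### 5.2 The algorithm and its complexity

Let $x_0\in X$, $\delta>0$ and $0<\varepsilon\le L$, and let $\Delta>0$ satisfy $f(x_0)-\inf_Xf\le\Delta$. Set

$$\beta=\min\Big\{\frac\delta3,\frac{\varepsilon r}{180L}\Big\},\qquad R=3\beta,\qquad\alpha=\frac1n\Big(\frac\varepsilon{204L}\Big)^2,$$

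$$M=\Big\lceil\frac{400nL^2}{\varepsilon^2}\Big\rceil,\qquad\eta=\frac\beta{5L\sqrt{nM}},\qquad T=\Big\lceil\frac{4\Delta}{\beta\varepsilon}\Big\rceil.$$

These values satisfy the requirements of Section 5.1.

> **Algorithm 1**
>
> For $j=0,\dots,T-2$:
>
> 1. Set $w_0=x_j$.
> 2. For $m=0,\dots,M-1$:
>    - Set $y_m=\pi(w_m)$. Set $e_m=(w_m-y_m)/d(w_m)$, or $e_m=0$ if $w_m\in X$.
>    - Draw $s_m$ uniformly from $[0,1]$ and set $z_m=\pi(x_j+s_m(y_m-x_j))$.
>    - Compute $\hat g_m=\hat g(z_m)$ by (12), with fresh randomness.
>    - Let $w_{m+1}$ be the point of $x_j+\beta B$ nearest to $w_m-\eta(\hat g_m+2Le_m)$.
> 3. Draw $m$ uniformly from $\{0,\dots,M-1\}$ and set $x_{j+1}=y_m$.
>
> Return $x_j$, with $j$ uniform in $\{0,\dots,T-1\}$.

**Theorem 3** *Let $X$ have reach at least $r$, and let $f$ and its samples satisfy the assumptions of this section. The output $\bar x\in X$ of Algorithm 1 satisfies $\mathbb E\operatorname{res}_\delta(\bar x)\le\varepsilon$. The algorithm evaluates the objective only on $X$, and does so*

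$$O\Big(\frac{nL^2\Delta}{\varepsilon^3}\Big(\frac1\delta+\frac L{r\varepsilon}\Big)\Big)$$

*times, with $O(n^2L^4/\varepsilon^4)$ projections per evaluation. The implied constants are absolute.*

*Proof* For the analysis, let the outer loop run once more to define $x_T$. Fix $j$ and condition on $x=x_j$. Let $h$ be the support function of $\partial_\delta f(x)$. Let $y$ minimize $h(y-x)$ over $X\cap(x+\beta B)$, and denote the minimum by $-\Gamma$. The point $y$ depends only on $x$.

We first show that

$$\beta\operatorname{res}_\delta(x)\le\Gamma. \tag{16}$$

Take $t>\Gamma/\beta$ and minimize $h(\cdot-x)+t\|\cdot-x\|$ over $X\cap(x+\beta B)$. This function vanishes at $x$ and is positive at feasible points at distance $\beta$ from $x$. A minimizer $y'$ is therefore a local minimum on $X$. All subgradients of $h$ lie in $\partial_\delta f(x)$, so

$$0\in\partial_\delta f(x)+tB+N_X(y').$$

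Thus $\operatorname{res}_\delta(x)\le t$, which proves (16).

By (5), $\|y_m-x\|\le2\beta$ and $\|z_m-x\|\le2\beta$. So any two of $x,y,y_m$ are within $R$ of each other, and $x,y$ are within $R$ of $z_m$. Since $2\beta+\kappa\le\delta$, we also have $\partial_\kappa f(z_m)\subset\partial_\delta f(x)$.

Let $g_m$ be the conditional expectation of $\hat g_m$ given everything that precedes the choice of $s_m$. Then $\|g_m\|\le2L$, and Propositions 4 and 3 give, respectively,

$$f(y_m)-f(x)\le\langle g_m,y_m-x\rangle+\frac{2LR^2}r+7L\alpha R,$$

$$\langle g_m,y-x\rangle\le-\Gamma+\frac{2LR^2}r+10LR\sqrt{n\alpha}.$$

By (4), $d(w_m)=\langle e_m,w_m-y_m\rangle\le\langle e_m,w_m-y\rangle+R^2/(2r)$. Hence

$$\langle g_m,y_m-y\rangle\le\langle g_m,w_m-y\rangle+2Ld(w_m)\le\langle g_m+2Le_m,w_m-y\rangle+\frac{LR^2}r.$$

Adding the last three displays and using $\alpha\le\sqrt{n\alpha}$, we find

$$f(y_m)-f(x)\le-\Gamma+\langle g_m+2Le_m,w_m-y\rangle+\frac{5LR^2}r+17LR\sqrt{n\alpha}. \tag{17}$$

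Let $p_m=\hat g_m+2Le_m$. By Lemma 3, $\mathbb E\|p_m\|^2\le25nL^2$. Since $y\in x+\beta B$,

$$\|w_{m+1}-y\|^2\le\|w_m-y\|^2-2\eta\langle p_m,w_m-y\rangle+\eta^2\|p_m\|^2.$$

Summing over $m$ and taking expectations,

$$\frac1M\sum_{m<M}\mathbb E\langle g_m+2Le_m,w_m-y\rangle\le\frac{\beta^2}{2\eta M}+\frac{25\eta nL^2}2=5L\beta\sqrt{\frac nM}.$$

We now average (17) over $m$ and use (16) and $R=3\beta$:

$$\mathbb E[f(x_{j+1})\mid x_j]-f(x_j)\le-\beta\operatorname{res}_\delta(x_j)+\beta L\Big(\frac{45\beta}r+51\sqrt{n\alpha}+5\sqrt{\frac nM}\Big).$$

Each term in the parentheses is at most $\varepsilon/(4L)$. Summing over $j$ gives

$$\mathbb E\operatorname{res}_\delta(\bar x)\le\frac\Delta{T\beta}+\frac{3\varepsilon}4\le\varepsilon.$$

The algorithm makes $2M(T-1)\le8M\Delta/(\beta\varepsilon)$ evaluations, all at projected points. Each pair of evaluations takes at most $K+3$ projections onto $X$, and $K=O(n^2L^4/\varepsilon^4)$. □

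For $\delta\le\varepsilon r/L$, which holds for every $\delta$ when $X$ is convex, the bound is the unconstrained one of [16]. The theorem also gives an asymptotic result of the kind sought in [13], without convexity of $X$ and without any assumption on $\pi$ beyond positive reach.

**Corollary 1** *Under the assumptions of Theorem 3, let $\bar x_i$ be the output of Algorithm 1 for $\delta_i=2^{-i}$ and $\varepsilon_i=2^{-i}L$. Almost surely, every accumulation point of $(\bar x_i)$ is stationary for (1).*

*Proof* The expectations of $\operatorname{res}_{\delta_i}(\bar x_i)$ are summable, so these residuals tend to zero almost surely. The remark after Definition 3 applies. □

## 6 Conclusion

Random perturbations allow the projective approach of [13] to handle nonconvex sets of positive reach while evaluating the objective only at feasible points. For weakly convex objectives they give a reformulation that is weakly convex and has no false stationary points in a tube around the set. For general Lipschitz objectives they give a method whose evaluation count matches the unconstrained one when $\delta\le\varepsilon r/L$.

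The results are theoretical. Unlike (2), both constructions need a bound on $L$. The method also relies on exact projections and on a step $\mu$ that is polynomially, but very, small. Three questions remain open: how far the number of projections can be reduced, whether the term $L/(r\varepsilon)$ is necessary, and whether the expectation in (8) can be replaced by one deterministic evaluation on every set of positive reach.

## References

1. Audet, C., Dennis, J.E.: Mesh adaptive direct search algorithms for constrained optimization. SIAM J. Optim. **17**(1), 188–217 (2006)
2. Bangert, V.: Sets with positive reach. Arch. Math. **38**, 54–57 (1982)
3. Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., Sellke, M.: Chasing nested convex bodies nearly optimally. In: SODA (2020). arXiv:1811.00999
4. Buzaglo, G., Kornowski, G.: Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787 (2026)
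5. Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM (1990)
6. Cutkosky, A., Mehta, H., Orabona, F.: Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In: ICML (2023)
7. Cutkosky, A., Orabona, F.: Black-box reductions for parameter-free online learning in Banach spaces. In: COLT (2018)
8. Davis, D., Drusvyatskiy, D., Shi, Z.: Stochastic optimization over proximally smooth sets. SIAM J. Optim. **35** (2025)
9. De Philippis, G., Mészáros, A.R., Santambrogio, F., Velichkov, B.: BV estimates in optimal transportation and applications. Arch. Ration. Mech. Anal. **219**, 829–860 (2016)
10. Fasano, G., Liuzzi, G., Lucidi, S., Rinaldi, F.: A linesearch-based derivative-free approach for nonsmooth constrained optimization. SIAM J. Optim. **24**(3), 959–992 (2014)
11. Federer, H.: Curvature measures. Trans. Amer. Math. Soc. **93**, 418–491 (1959)
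12. Fokkema, H., van der Hoeven, D., Lattimore, T., Mayo, J.J.: Online Newton method for bandit convex optimisation. In: COLT (2024). arXiv:2406.06506
13. Galvan, G., Sciandrone, M., Lucidi, S.: A parameter-free unconstrained reformulation for nonsmooth problems with convex constraints. Comput. Optim. Appl. **80**, 33–53 (2021)
14. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)
15. Johnson, W.B., Lindenstrauss, J., Schechtman, G.: Extensions of Lipschitz maps into Banach spaces. Israel J. Math. **54**, 129–138 (1986)
16. Kornowski, G., Shamir, O.: An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. J. Mach. Learn. Res. **25** (2024)
17. Liu, Z., Chen, C., Luo, L., Low, B.K.H.: Zeroth-order methods for constrained nonconvex nonsmooth stochastic optimization. In: ICML (2024)
18. Norkin, V.: The exact projective penalty method for constrained optimization. arXiv:2312.02094 (2023)
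19. Poliquin, R.A., Rockafellar, R.T., Thibault, L.: Local differentiability of distance functions. Trans. Amer. Math. Soc. **352**, 5231–5249 (2000)
20. Sahinoglu, E., Sun, Y., Shahrampour, S.: Finite-time analysis of stochastic nonconvex nonsmooth optimization on the Riemannian manifolds. In: NeurIPS (2025)
21. Shamir, O.: An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. J. Mach. Learn. Res. **18** (2017)
22. Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275 (2026)
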